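\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Random Projections Are Instance-Optimal\\ Among Oblivious Compression Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for learning from random projections usually assume a small intrinsic dimension, in one of many senses. They leave open whether some other oblivious compression, possibly nonlinear, could exploit structure that random projections miss. We prove that, up to a constant factor in size at any fixed accuracy, none can. For every distribution on the unit sphere, every bounded prediction target, and every $b$-bit encoder that does not know the orientation of the data, the least mean squared error attainable from $k$ Gaussian projections exceeds that attainable from the code by at most $Cb/k$. The constant is absolute, and the encoder may be designed for the problem at hand. We give versions for rounded and one-bit projections, and for the pair and triplet losses of metric learning. The proof shows that a certain rotation-invariant variational problem cannot break its symmetry. As an application, we determine in high dimension, for each Mahalanobis metric and up to absolute constants, how accurately its distances can be recovered from oblivious codes of a given length.
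\end{abstract}

\section{Introduction}
Metric learning fits a notion of distance to labelled data, so that distance-based predictors work better \cite{weinberger2009}. For a Mahalanobis metric, both the number of parameters and the worst-case sample complexity grow with the number of features \cite{verma2015}. It is therefore attractive to compress the data first. A random projection (RP) does this obliviously: the map is drawn before any data are seen.

The success of RP is commonly explained by low intrinsic dimension. There are guarantees in terms of the Gaussian width \cite{gordon1988}, the margin \cite{arriaga2006}, the doubling dimension \cite{indyk2007} and the manifold dimension \cite{baraniuk2009}. For Mahalanobis metric learning, Palias and Kab\'an \cite{palias2023} bounded the generalisation error and the excess empirical error through the stable dimension of the support. They asked which other traits of the distribution might help.

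Each of these results gives one sufficient condition. None says whether RP makes full use of the structure in a \emph{given} problem. Many other oblivious encoders exist, such as hash functions, quantisers applied after a random rotation \cite{suresh2017,feng2026}, and deep random features \cite{leroux2024}. For some problem, one of them might keep the relevant information in far less space. We show that this does not happen. Whatever rotation-invariant structure an oblivious encoder can adapt to, Gaussian RP adapts to it as well, without being told what it is.

\subsection{Our contributions}
We model obliviousness by showing the encoder $Ux$ instead of $x$, where $U$ is a uniformly random orthogonal matrix. The predictor knows $U$ and the data distribution. Write $\mse(\cdot)$ for the least mean squared error in predicting a given target, of norm at most one, from an observation. We prove the following.
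\begin{itemize}
\item For every distribution on the sphere, every target and every $b$-bit encoder $Q$, a $k\times d$ Gaussian matrix $R$ satisfies
\[
\mse(R,Rx)\le\mse\big(U,Q,Q(Ux)\big)+C\,b/k ,
\]
with an absolute constant $C$ (Theorem \ref{th:main}). For a Lipschitz regression function, logarithmically many bits per projection suffice. For a distribution that is spread out, the signs of the projections suffice.
\item For classification, and for any $[0,1]$-valued loss on pairs or triplets with a binary label, the corresponding excess risk is at most $C\sqrt{b/k}$ (Theorem \ref{th:metric}).
\item Let $M^\top M$ have eigenvalues $a_1\ge a_2\ge\cdots$, and let $d\ge2\rank M+Cb$. The best accuracy with which oblivious $b$-bit codes of $x$ and $x'$ convey $\|Mx-Mx'\|^2$ is of order $a_1/\sqrt b+b^{-1}(\sum_{j\le b^2}a_j^2)^{1/2}$ (Theorem \ref{th:mahalanobis}).
\end{itemize}
These theorems concern the information that survives compression, that is, the part of the error which no amount of training data removes. Predictors are unrestricted on both sides of the comparison.

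\subsection{Related work}
The best-known optimality results for RP concern distance preservation on worst-case point sets. Larsen and Nelson \cite{larsen2017} proved the Johnson--Lindenstrauss dimension optimal over most of the parameter range, even against nonlinear maps, and Jain \cite{jain2026} settled the full range. Alon and Klartag \cite{alon2017} studied the number of bits needed for inner products. Such results do not compare encoders on an individual distribution or task.

Closest to our model are results for specific tasks. Hadar et al.\ \cite{hadar2019} showed that no $b$-bit protocol estimates a correlation better than $O(b)$ samples do. For estimating a quadratic form of a compressed unit vector, Raz \cite{raz1999} and Gosset and Smolin \cite{gosset2019} gave upper bounds. As explained in \cite{gosset2019}, a matching worst-case lower bound at constant accuracy follows from \cite{gavinsky2007}. The upper bound in our Theorem \ref{th:mahalanobis} adapts the estimator of \cite{gosset2019}. Our contribution there is the matching lower bound for each matrix and each accuracy.

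Reductions from general algorithms to linear sketches are known for turnstile streams \cite{li2014} and for modular updates \cite{hosseini2019}. They use very long streams or many players, whereas our encoder sees its whole input and sends one message. An analogous one-message question over $\mathbb F_2$ was posed in \cite{kannan2018}. For estimating a norm, \cite{andoni2015} converts sketches to linear ones, with a loss in the approximation factor. We know of no earlier result that covers all tasks and all distributions.

Our proof borrows several ideas. Lemma \ref{lem:pin} is a variant of the pinning lemma \cite{montanari2008,eldan2020}. Lemma \ref{lem:key} is a strong data-processing inequality, and the passage from such inequalities to covariance bounds by perturbation is classical \cite{ahlswede1976,anantharam2013}. Testing a second variation against the generators of a symmetry is familiar from partial differential equations \cite{casten1978}. Lemma \ref{lem:local} uses a sum over shells, as in \cite{indyk2007} and in projection theorems for measures \cite{mattila1995}. The new step is to combine these ideas so that a few linear measurements rule out symmetry breaking.

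\section{Theoretical results}
\textbf{Notation}: Throughout, $d\ge2$, $b,k\ge1$ are integers, and $C$ is an absolute constant whose value may change. The uniform probability measure on the unit sphere $\Sph\subset\mathbb R^d$ is $\sigma$. A \emph{cap} is a set $B(c,r):=\{x\in\Sph:\|x-c\|\le r\}$ with $c\in\Sph$. Hilbert spaces are real and separable, and tensors carry the Hilbert--Schmidt norm. For random vectors we put $\|V\|_2:=(\E\|V\|^2)^{1/2}$ and
\[
\Cov(V,V'\mid O):=\E\big[(V-\E[V\mid O])\otimes V'\mid O\big].
\]
For $a,a'\in\mathbb R^d$, let $a\wedge a':=(a\otimes a'-a'\otimes a)/\sqrt2$, so that $\|a\wedge a'\|^2=\|a\|^2\|a'\|^2-\ip a{a'}^2$. Relative entropy, in nats, is denoted by $\KL$.

Let $(x,y)\sim\mathcal D$, where $\mathcal D$ is any distribution on $\Sph\times\mathcal Y$ and $\mathcal Y$ is a standard Borel space. Let $\nu$ be the law of $x$. A \emph{target} is a measurable function $\phi=\phi(x,y)$ with values in the unit ball of a Hilbert space. Examples are a bounded response, the one-hot vector of a class label, and $x$ itself. For an observation $O$, let
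\[
\mse(O):=\E\|\phi-\E[\phi\mid O]\|^2 .
\]

\begin{definition}[Oblivious code]\label{def:code}
A \emph{$b$-bit encoder} is a measurable map $Q:\Sph\to\{0,1\}^b$, which may be random but is independent of the data. Let $U$ be an independent Haar-distributed orthogonal matrix. The \emph{oblivious code} of $x$ is the observation $Z:=(U,Q,Q(Ux))$.
\end{definition}

The encoder may be designed with full knowledge of $\mathcal D$ and $\phi$. Only the orientation is hidden from it. Something has to be hidden, since otherwise it could transmit the optimal prediction. If an encoder has error at most $\epsilon$ on every rotated copy of the problem, then $\mse(Z)\le\epsilon$. The definition therefore covers every oblivious guarantee stated in rotation-invariant terms.

The RP matrix $R\in\mathbb R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of all the above. To store a number $s$ at precision $\theta\in(0,1]$, we draw a dither $\omega$ uniformly from $[0,1]$, keep the integer $\lfloor s/\theta+\omega\rfloor$, and read it back as
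\[
[s]_\theta:=\theta\big(\lfloor s/\theta+\omega\rfloor+\tfrac12-\omega\big).
\]
For every $s$, the error $[s]_\theta-s$ is uniform on $[-\theta/2,\theta/2]$. The vector $[Rx]_\theta$ uses independent dithers, which are given to the predictor together with $R$. It takes $O(k\log(2/\theta))$ bits on average.

\begin{definition}[Gap]
Let $S$ be a function of $x$ and of auxiliary randomness that is independent of $(x,y,U,Q)$. Its \emph{gap} is
\[
\gap(S):=\mse(S)-\mse(S,Z)=\big\|\E[\phi\mid S,Z]-\E[\phi\mid S]\big\|_2^2 .
\]
\end{definition}

If $S$ can be computed from an observation $O$ and independent randomness, then
\begin{equation}\label{eq:gap}
\mse(O)\le\mse(S)=\mse(S,Z)+\gap(S)\le\mse(Z)+\gap(S).
\end{equation}
Our plan is to extract from the projections a statistic with a small gap. We first treat distributions that are spread out inside one cap, using measurements of the following kind.

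\begin{definition}[Probe]\label{def:probe}
For a cap $B(c,r)$, let
\[
\Xi(x):=\big((x-c)/r,\ \|x-c\|^2/r^2\big)\in\mathbb R^{d+1}.
\]
A \emph{probe} for this cap consists of a random seed $\tau$, an integer outcome $t=t(x,\tau)$, and a vector $\zeta=\zeta(\tau,t)\in\mathbb R^{d+1}$, such that for all $x\in B(c,r)$
\[
\E t^2\le9,\qquad \E\zeta=\Xi(x)+\zeta_0,\qquad \E\zeta\zeta^\top\preceq9I_{d+1},
\]
where $\zeta_0$ does not depend on $x$. Take i.i.d.\ seeds $\tau_1,\dots,\tau_k$ with outcomes $t_j=t(x,\tau_j)$, and an independent $N$ uniform on $\{0,\dots,k-1\}$. The \emph{transcript} is $S:=(N,\tau_1,t_1,\dots,\tau_N,t_N)$.
\end{definition}

We use two probes. Each reads one projection $\ip gx$, where $g\sim\mathcal N(0,I_d)$.

\emph{The sign probe} is for the whole sphere $B(c,2)$. Let $\tau=g$, $t=\sign\ip gx$ and $\hat x=\sqrt{\pi/2}\,tg$. Then $\E\hat x=x$ and $\E\hat x\hat x^\top=\frac\pi2I_d$. Since $\|x-c\|^2=2-2\ip xc$, the vector $\zeta=\frac12(\hat x,-\ip c{\hat x})$ has the required properties.

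\emph{The rounded probe} is for any cap with $r\ge\theta$. Let $s=([\ip gx]_\theta-\ip gc)/r$, and round once more with a fresh dither to obtain $\hat s=[s]_1$. The seed consists of $g$ and the two dithers, and $t$ is the integer kept in the second rounding. We have $\hat s=\ip g{(x-c)/r}+e$. Here $e$ is symmetric and independent of $g$, its law does not depend on $x$, and $|e|\le1$, $\E e^2\le1/6$. Hence $\zeta=(\hat sg,\hat s^2)$ has mean $\Xi(x)+(0,\E e^2)$. The moment conditions follow from $|t|\le|\hat s|+\frac12$, $\E\hat s^2\ip ag^2\le4\|a\|^2$ and $\E\hat s^4\le5$.

After a transcript has been observed, no fixed random vector remains much correlated with $\Xi(x)$.

\begin{lemma}[Pinning]\label{lem:pin}
Let $x\in B(c,r)$ almost surely, and let $S$ be the transcript of a probe for this cap. Let $V$ be a square-integrable Hilbert-valued random vector and $O$ an observation, with $(x,V,O)$ independent of $(N,\tau_1,\dots,\tau_k)$. Then
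\[
\|\Cov(V,\Xi(x)\mid O,S)\|_2\le3\|V\|_2/\sqrt k .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal F_j$ be generated by $O,\tau_1,t_1,\dots,\tau_j,t_j$. Put $V_j=\E[V\mid\mathcal F_j]$ and $\zeta_j=\zeta(\tau_j,t_j)$. The seed $\tau_{j+1}$ is independent of $(x,V,\mathcal F_j)$, so
\[
\Cov(V,\Xi(x)\mid\mathcal F_j)=\E[(V-V_j)\otimes\zeta_{j+1}\mid\mathcal F_j]=\E[(V_{j+1}-V_j)\otimes\zeta_{j+1}\mid\mathcal F_j].
\]
For a scalar random variable $D$, the Cauchy--Schwarz inequality and the second-moment condition give $\|\E[D\zeta_{j+1}\mid\mathcal F_j]\|^2\le9\E[D^2\mid\mathcal F_j]$. Applying this to each coordinate of $V_{j+1}-V_j$, we obtain
\[
\frac1k\sum_{j=0}^{k-1}\|\Cov(V,\Xi(x)\mid\mathcal F_j)\|_2^2\le\frac9k\sum_{j=0}^{k-1}\|V_{j+1}-V_j\|_2^2\le\frac9k\|V\|_2^2 ,
\]
by the orthogonality of martingale increments.
\end{IEEEproof}

The next lemma is the core of the paper. A message from the encoder tilts the law of $Ux$ away from the uniform law. We look for the tilt with the best balance between usefulness and information cost. If the best tilt is not uniform, then rotating it gives a family of equally good tilts, and hence a flat direction of the objective. We show that dropping a factor $z$ from this direction gives a direction of strict improvement, which is impossible.

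\begin{lemma}[Spread-out distributions]\label{lem:key}
Let $x\in B(c,r)$ almost surely, let $0<\varrho\le1$, and suppose that every cap of radius $\varrho r$ has $\nu$-measure at most $2^{-10k}$. Let $S$ be the transcript of a probe for $B(c,r)$. Then, for every target and every $b$-bit encoder,
\[
\gap(S)\le\frac{Cb}{\varrho^4k}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Removing unlikely transcripts.} Let $G$ be the event that the observed vector $(t_1,\dots,t_N)$ has probability at least $2^{-7k}$, conditionally on $N$ and the seeds. This event is determined by $S$. Chebyshev's inequality, applied given $x$, shows that $\sum_{j\le k}|t_j|\le4k$ with probability at least $1-9/k$. At most $2^N\binom{4k+N}{N}\le2^{6k}$ vectors in $\mathbb Z^N$ have $\ell_1$-norm at most $4k$. Therefore $\Prob(G^c)\le9/k+2^{-k}\le10/k$. On $G$, the law of $x$ given $S$ has density at most $2^{7k}$ with respect to $\nu$.

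Put $\psi:=\phi\,\mathbb I_G$. The gap of $\phi$ exceeds that of $\psi$ by at most $\Prob(G^c)$, so it suffices to bound the latter.

\emph{Step 2: A variational problem.} Let $\E_0$ denote expectation under the original law, in which $U$ is Haar and independent of $(x,y,S)$. For a probability density $q$ with respect to $\sigma$, define
\[
\mathcal L(q):=\min_f\E_0\big[q(Ux)\,\|\psi-f(U,S)\|^2\big],
\]
where $f$ ranges over measurable maps into the unit ball. We have $|\mathcal L(q)-\mathcal L(q')|\le4\|q-q'\|_{L^1(\sigma)}$. By the invariance of Haar measure, rotating $q$ does not change $\mathcal L(q)$.

Fix $0<\epsilon\le\min\{r,r^2/\sqrt k\}$. Let $\kappa(z,w)\ge0$ be a smooth function of $\ip zw$ that vanishes when $\|z-w\|>\epsilon$ and satisfies $\int\kappa(z,w)\,d\sigma(w)=1$. For a probability measure $\mu$ on $\Sph$, let $q_\mu(w):=\int\kappa(z,w)\,d\mu(z)$. Set
\[
\beta:=\frac{300^2}{\varrho^4k},\qquad\Phi(\mu):=\mathcal L(q_\mu)+2\beta\KL(\mu\|\sigma).
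\]
We claim that
\begin{equation}\label{eq:claim}
\Phi(\mu)\ge\Phi(\sigma)=\mathcal L(1)\qquad\text{for all }\mu .
\end{equation}

Let us see why this proves the lemma. Fix a realisation of $Q$, and let $A$ range over its fibres of positive measure. The vector $Ux$ is uniform and independent of $(x,y,S)$. So the event $Ux\in A$ has probability $\sigma(A)$, and conditioning on it multiplies the law of $(x,y,S,U)$ by $q_A(Ux)$, where $q_A=\mathbb I_A/\sigma(A)$. Apply \eqref{eq:claim} to $d\mu=q_A\,d\sigma$ and let $\epsilon\to0$. Since $q_\mu\to q_A$ in $L^1(\sigma)$, the gap of $\psi$ is
\[
\sum_A\sigma(A)\big(\mathcal L(1)-\mathcal L(q_A)\big)\le2\beta\sum_A\sigma(A)\ln\frac1{\sigma(A)}\le2\beta b\ln2 .
\]
Averaging over $Q$ gives the result. It remains to prove \eqref{eq:claim}.

\emph{Step 3: The minimiser.} The probability measures on $\Sph$ form a weakly compact set. On it, $\mathcal L(q_\mu)$ is continuous and $\KL(\mu\|\sigma)$ is lower semicontinuous. Hence $\Phi$ has a minimiser, which we call $\mu$ from now on.

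For any probability measure $\mu'$, define a law $\Prob_{\mu'}$ as follows. The triple $(x,y,S)$ has its original law, $z\sim\mu'$ is independent of it, and given these, $U$ has density $\kappa(z,Ux)$ with respect to Haar measure. Integrating out $z$ leaves the density $q_{\mu'}(Ux)$. Thus $f_{\mu'}:=\E_{\mu'}[\psi\mid U,S]$ attains $\mathcal L(q_{\mu'})$. Fix a version of $f_\mu$ with values in the unit ball, and let
\[
F(z):=\E_0\big[\kappa(z,Ux)\,\|\psi-f_\mu(U,S)\|^2\big].
\]
This function is smooth and takes values in $[0,4]$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\int F\,d\mu'=\mathcal L(q_{\mu'})+\E_{\mu'}\|f_{\mu'}-f_\mu\|^2 .
\end{equation}
So the functional $\mu'\mapsto\int F\,d\mu'+2\beta\KL(\mu'\|\sigma)$ dominates $\Phi$ and agrees with it at $\mu$. It is therefore also minimised at $\mu$. By the Gibbs variational formula, $\mu$ has the smooth positive density $p\propto e^{-F/(2\beta)}$, and this functional exceeds its minimum by exactly $2\beta\KL(\mu'\|\mu)$. It follows that
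\begin{equation}\label{eq:ratio}
\max p/\min p\le e^{2/\beta}\le2^k
\end{equation}
and, using \eqref{eq:pyth}, that
\begin{equation}\label{eq:identity}
0\le\Phi(\mu')-\Phi(\mu)=2\beta\KL(\mu'\|\mu)-\E_{\mu'}\|f_{\mu'}-f_\mu\|^2 .
\end{equation}

\emph{Step 4: Stability and flat directions.} In the rest of the proof, expectations are under $\Prob_\mu$ and covariances are conditional on $(U,S)$. We write $\bar V=\E[V\mid U,S]$ and $\tilde V=V-\bar V$.

Consider probability measures $\mu_s$ with $d\mu_s/d\mu=u_s=1+sh+O(s^2)$, uniformly on the sphere, where $h$ is continuous. Then $d\Prob_{\mu_s}/d\Prob_\mu=u_s(z)$, and
\[
\KL(\mu_s\|\mu)=\frac{s^2}2\E h(z)^2+O(|s|^3),\qquad
f_{\mu_s}-f_\mu=\frac{\Cov(\psi,u_s(z))}{\E[u_s(z)\mid U,S]}=s\Cov(\psi,h(z))+O(s^2).
\]
Inserting these into \eqref{eq:identity} and letting $s\to0$ gives
\begin{equation}\label{eq:stable}
\|\Cov(\psi,h(z))\|_2^2\le\beta\,\E h(z)^2 .
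\end{equation}
Taking $u_s=1+sh$ proves this for every continuous $h$ of mean zero. By centring, it holds for every continuous $h$.

If each $\mu_s$ is a rotation of $\mu$, then $\Phi(\mu_s)=\Phi(\mu)$, so \eqref{eq:stable} is an \emph{equality}. Let $v:=\nabla\ln p(z)$ be the spherical gradient, which is orthogonal to $z$, and let $J:=\E\|v\|^2$. Rotation in the coordinate plane $(i,j)$ gives $h=v_iz_j-v_jz_i$. We sum the equality over these planes, and the inequality over the coordinates $h=v_i$. With $X:=\Cov(\psi,v)$, the result is
\begin{equation}\label{eq:two}
\|\Cov(\psi,v\wedge z)\|_2^2=\beta J,\qquad\|X\|_2^2\le\beta J .
\end{equation}

\emph{Step 5: These two relations force $J=0$.} Put $w:=Ux$ and $D:=\Cov(\psi,v\wedge w)$. Since $\|z-w\|\le\epsilon$ and $\|\psi\|\le1$, the Cauchy--Schwarz inequality gives $\|\Cov(\psi,v\wedge(z-w))\|_2\le\epsilon\sqrt J$. By \eqref{eq:two} and the choice of $\epsilon$,
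\begin{equation}\label{eq:lower}
\|D\|_2^2\ge\big(\beta-2\epsilon\sqrt\beta\big)J\ge\big(\beta-2r^2\sqrt{\beta/k}\big)J .
\end{equation}

For an upper bound, let $T:=\E[\tilde\psi\otimes v\otimes\tilde w\mid U,S]$, and let $T'$ be $T$ with its last two factors exchanged. Write $Ta$ and $T'a$ for the contractions of the last factor with $a\in\mathbb R^d$. Splitting $w=\bar w+\tilde w$ gives $D=X\wedge\bar w+(T-T')/\sqrt2$, where the wedge acts on the $\mathbb R^d$ factor of $X$. The inner product of these two terms is $\ip X{T\bar w-T'\bar w}$. Hence
\begin{equation}\label{eq:expand}
\|D\|^2\le\|\bar w\|^2\|X\|^2+2\|X\|\big(\|T\bar w\|+\|T'\bar w\|\big)+2\|T\|^2 .
\end{equation}

Consider the first term. Given $S$, observing $U$ reweights the law of $x$ by $q_\mu(Ux)$, which lies between $\min p$ and $\max p$. By Step 1 and \eqref{eq:ratio}, on $G$ the law of $x$ given $(U,S)$ has density at most $2^{8k}$ with respect to $\nu$. It therefore gives mass at most $1/2$ to every cap of radius $\varrho r$. If $x',x''$ are independent draws from this law, then $1-\|\bar w\|^2=\frac12\E\|x'-x''\|^2\ge\varrho^2r^2/4$. Off $G$ we have $X=0$. The hypothesis forces $\varrho r<2$, so \eqref{eq:two} yields
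\begin{equation}\label{eq:slack}
\E\big[\|\bar w\|^2\|X\|^2\big]\le(1-\varrho^2r^2/4)\,\beta J .
\end{equation}

Now consider the other terms. Under $\Prob_\mu$, the tuple $(x,y,z,U)$ is still independent of $N$ and the seeds. Let $V$ be a bounded function of this tuple. On $G$,
\[
\E[\tilde\psi\otimes V\otimes\tilde\Xi\mid U,S]=\Cov(\phi\otimes V,\Xi)-\bar\phi\otimes\Cov(V,\Xi),
\]
and off $G$ the left side vanishes. Lemma \ref{lem:pin} with $O=U$ therefore gives
\begin{equation}\label{eq:third}
\big\|\E[\tilde\psi\otimes V\otimes\tilde\Xi\mid U,S]\big\|_2\le6\|V\|_2/\sqrt k .
\end{equation}
Put $\delta:=6\sqrt{J/k}$ and $o:=Uc$. The vector $\tilde w$ is $rU$ times the first $d$ coordinates of $\tilde\Xi$, and $\ip{\tilde w}o$ is $-r^2/2$ times its last coordinate. So \eqref{eq:third} with $V=v$ gives
\[
\|T\|_2\le r\delta,\qquad\|To\|_2\le r^2\delta/2 .
\]
Since $v\perp z$, we have $|\ip vo|=|\ip v{o-z}|\le2r\|v\|$. So \eqref{eq:third} with $V=\ip vo$ gives $\|T'o\|_2\le2r^2\delta$. Finally, $\|\bar w-o\|\le r$, and thus
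\[
\|T\bar w\|_2+\|T'\bar w\|_2\le\|To\|_2+\|T'o\|_2+2r\|T\|_2\le5r^2\delta .
\]
Taking expectations in \eqref{eq:expand}, and using \eqref{eq:two} and \eqref{eq:slack}, we find
\[
\|D\|_2^2\le\Big((1-\varrho^2r^2/4)\beta+60r^2\sqrt{\beta/k}+72r^2/k\Big)J .
\]
If $J>0$, comparison with \eqref{eq:lower} gives $\varrho^2\beta/4\le62\sqrt{\beta/k}+72/k$. For our $\beta$ this reads $22500\le18600+72\varrho^2$, which is false. So $J=0$, the density $p$ is constant, and $\mu=\sigma$. This proves \eqref{eq:claim}.
\end{IEEEproof}

The radius $r$ cancelled in the last step, so the lemma works equally well at every scale. We now show that, for any distribution, $k$ projections can find a place and a scale at which it is spread out, unless they locate $x$ almost exactly.

\begin{lemma}[Localisation]\label{lem:local}
Let $\nu$ be arbitrary, let $0<\theta\le1$, and let $W$ consist of $R\in\mathbb R^{k\times d}$ and its dithers. There are caps $B(c_i,r_i)$ with $r_i\ge\theta$, an index $I$ computed from $(W,[Rx]_\theta)$, and an event $\mathcal E$ determined by $(W,x)$, such that $\Prob(\mathcal E^c)\le6\cdot2^{-k/2}$ and the following holds. Conditionally on $W$, $\mathcal E$ and $I=i$, the vector $x$ lies in $B(c_i,2^9r_i)$, and every cap of radius $s\ge\theta$ has probability at most $(2s/r_i)^{k/2}$.
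\end{lemma}
\begin{IEEEproof}
We choose the caps greedily, starting from $\nu_1=\nu$. While $\nu_i\ne0$, let $B_i=B(c_i,r_i)$ maximise $\nu_i(B(c,r))/r^{k/2}$ over $c\in\Sph$ and $\theta\le r\le2$. The maximum exists by upper semicontinuity. Put $\alpha_i=\nu_i(B_i)$, and let $\nu_{i+1}$ be the restriction of $\nu_i$ to the complement of $B_i$. By construction,
\begin{equation}\label{eq:greedy}
\nu_i(B(a,s))\le\alpha_i(s/r_i)^{k/2}\qquad\text{for all }a\in\Sph,\ s\ge\theta .
\end{equation}
The case $s=2$ shows that each step removes at least a fraction $(\theta/2)^{k/2}$ of the remaining mass. So $\sum_i\alpha_i=1$, and almost every $x$ has a first index $i(x)$ with $x\in B_{i(x)}$.

Let $I$ be the first $i$ with $\|[Rx]_\theta-Rc_i\|\le3r_i\sqrt k$, and let $I=\infty$ if there is none. Rounding moves $Rx$ by at most $\theta\sqrt k/2\le r_i\sqrt k/2$. For $g\sim\mathcal N(0,I_k)$ we use the standard bounds
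\[
\Prob(\|g\|>2.5\sqrt k)\le e^{-k},\qquad\Prob(\|g\|\le u\sqrt k)\le(u\sqrt e)^k\quad(u>0).
\]
The first gives $\Prob(I>i(x))\le e^{-k}$.

If $I=i\le i(x)$, then $x\notin B_1\cup\dots\cup B_{i-1}$ and $\|R(x-c_i)\|\le3.5r_i\sqrt k$. Split the region $\|x-c_i\|>2^9r_i$ into shells $2^jr_i<\|x-c_i\|\le2^{j+1}r_i$. By \eqref{eq:greedy} and the second Gaussian bound,
\[
\Prob\big(I\le i(x),\ \|x-c_I\|>2^9r_I\big)\le\sum_i\sum_{j\ge9}\alpha_i\,2^{(j+1)k/2}\,(6\cdot2^{-j})^k\le4(3/8)^k .
\]

For fixed $W$, let $A_i$ be the set of $x$ with $I=i\le i(x)$ and $\|x-c_i\|\le2^9r_i$. Let $\mathcal E$ be the event that $x\in A_i$ for some $i$ with $\nu(A_i)\ge2^{-k/2}\alpha_i$. The remaining sets $A_i$ have total mass at most $2^{-k/2}$. Adding the three exceptional probabilities gives the bound on $\Prob(\mathcal E^c)$. Given $W$, $\mathcal E$ and $I=i$, the law of $x$ is $\nu$ conditioned on $A_i$. As $\nu$ and $\nu_i$ agree on $A_i$, the last assertion follows from \eqref{eq:greedy}.
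\end{IEEEproof}

To state the main theorem, let $\eta(x):=\E[\phi\mid x]$ be the regression function. We measure its roughness at scale $\theta$ by
\[
\Lambda(\theta):=\inf_{\eta'}\big\{\|\eta(x)-\eta'(x)\|_2+\theta\Lip(\eta')\big\},
\]
where $\eta'$ ranges over Lipschitz maps on the sphere. These are dense in $L^2(\nu)$, so $\Lambda(\theta)\to0$ as $\theta\to0$ for every problem.

\begin{theorem}[Instance optimality]\label{th:main}
There is an absolute constant $C$ such that the following hold for all $d,k,b$, every distribution $\mathcal D$, every target, and the oblivious code $Z$ of every $b$-bit encoder.
\begin{enumerate}
\item[(i)] $\mse(R,Rx)\le\mse(Z)+Cb/k$.
\item[(ii)] For $0<\theta\le1$, $\ \mse(R,[Rx]_\theta)\le\mse(Z)+Cb/k+C\Lambda(\theta)^2$.
\item[(iii)] If $0<\varrho\le1$ and every cap of radius $\varrho$ has $\nu$-measure at most $2^{-10k}$, then
\[
\mse(R,\sign(Rx))\le\mse(Z)+Cb/(\varrho^4k).
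\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (iii) follows from \eqref{eq:gap} and Lemma \ref{lem:key}, applied to the sign probe with $r=2$ and with $\varrho/2$ in place of $\varrho$. Part (i) follows from (ii) as $\theta\to0$.

For (ii), the case of one row is trivial, so after adjusting $C$ we may assume that $R$ has $2k$ rows. Use the first $k$ rows to compute $(W,I)$ as in Lemma \ref{lem:local}. Call a finite index $i$ \emph{wide} if $2^{-21}r_i\ge\theta$, and \emph{narrow} otherwise. If $I$ is wide, use the other $k$ rows to form the transcript $S'$ of the rounded probe for $B(c_I,2^9r_I)$. Otherwise let $S'$ be empty. Put $S:=(W,I,S')$. By \eqref{eq:gap}, it suffices to show that
\begin{equation}\label{eq:gapmain}
\gap(S)\le Cb/k+C\Lambda(\theta)^2 .
\end{equation}

Let $S^+:=(S,\mathbb I_{\mathcal E})$. A predictor that sees only $S$ can act as though $\mathcal E$ holds, so $\mse(S)\le\mse(S^+)+4\Prob(\mathcal E^c)$. Also $\mse(S,Z)\ge\mse(S^+,Z)$. Therefore $\gap(S)\le\gap(S^+)+C/k$.

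Now condition on $(W,I,\mathbb I_{\mathcal E})$. This changes the law of $x$, but not the law of $y$ given $x$. The variables $U$, $Q$, $N$ and the probe seeds keep their laws and their independence. So $\gap(S^+)$ is the average of the gaps of $S'$ under the conditional distributions. There are three cases.
\begin{itemize}
\item Off $\mathcal E$, the conditional gap is at most $1$. This case contributes at most $C/k$.
\item On $\mathcal E$ with $I$ wide, every cap of radius $2^{-21}r_I$ has conditional probability at most $2^{-10k}$. Lemma \ref{lem:key}, with $r=2^9r_I$ and $\varrho=2^{-30}$, bounds the conditional gap by $Cb/k$.
\item On $\mathcal E$ with $I$ narrow, we have $\|x-c_I\|\le2^{30}\theta$. Given $x$, the observations are independent of $y$, so the gap of $\phi$ equals the gap of $\eta(x)$. It is therefore at most the conditional mean of $\|\eta(x)-\eta'(c_I)\|^2$, for any $\eta'$. This case contributes at most $(\|\eta(x)-\eta'(x)\|_2+2^{30}\theta\Lip(\eta'))^2$.
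\end{itemize}
Taking the infimum over $\eta'$ proves \eqref{eq:gapmain}.
\end{IEEEproof}

No measure of dimension appears in Theorem \ref{th:main}(i), which is why it applies to all of them. Take any rotation-invariant class of problems, defined for example by a stable dimension, an effective rank, a margin or a manifold. If some oblivious encoder attains excess error $\epsilon$ on the class with $b$ bits, then $Cb/\epsilon$ projections attain excess error $2\epsilon$. In the other direction, a lower bound against Gaussian projections becomes a lower bound against all oblivious encoders.

\begin{remark}
Parts (ii) and (iii) show that the result does not rest on the unlimited precision of real numbers. Suppose that $\phi$ is the one-hot label and the class supports are at distance at least $\gamma$. Kirszbraun's extension theorem gives $\Lambda(\theta)\le\sqrt2\,\theta/\gamma$. So $O(\log(2+1/(\gamma\epsilon)))$ bits per projection cost only a further $\epsilon$. In (iii), RP is itself a $k$-bit encoder, and the comparison is bit for bit.
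\end{remark}

\begin{remark}
For an arbitrary distribution on $\mathbb R^d\times\mathcal Y$ and an encoder defined on $\mathbb R^d$, we can apply (i) conditionally on $\|x\|$. This gives $\mse(R,Rx,\|x\|)\le\mse(Z)+Cb/k$, with no boundedness assumption on $x$. We keep the norm because rotations preserve it, so an oblivious encoder can transmit any function of it.
\end{remark}

Metric learning scores pairs or triplets of instances, all compressed by the same map. Let $(x_1,y_1),\dots,(x_m,y_m)$ be i.i.d.\ from $\mathcal D$, and let $Y$ be a label computed from this tuple. For a loss $\ell$, let
\[
L^*(O):=\inf_f\E\,\ell(f(O),Y).
\]
We allow either the $0$--$1$ loss with countably many labels, or a binary label with any loss valued in $[0,1]$. The distance-based losses of \cite{verma2015,palias2023} are of the second kind, with $m=2$, $Y=\mathbb I\{y_1=y_2\}$, and $f$ a predicted squared distance.

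\begin{theorem}[Classification and metric learning]\label{th:metric}
For every $\mathcal D$, every such label and loss, and every $b$-bit encoder,
\[
L^*(R,Rx_1,\dots,Rx_m)\le L^*\big(U,Q,Q(Ux_1),\dots,Q(Ux_m)\big)+C\sqrt{mb/k}.
\]
Under the hypothesis of Theorem \ref{th:main}(iii), the same holds for the signs of the projections, with $C\varrho^{-2}$ in place of $C$.
\end{theorem}
\begin{IEEEproof}
Let $\phi\in\ell_2$ be the one-hot vector of $Y$. Viewed as a function of the $i$-th instance alone, it is a target $\phi^{(i)}$ with values in the unit ball of $L^2(\mathcal D^{m-1};\ell_2)$. The statistic $S$ in \eqref{eq:gapmain} does not depend on the target. So for small enough $\theta$, all $m$ targets have gap at most $\delta:=Cb/k$. For signs, we use the transcript of the sign probe and $\delta:=Cb/(\varrho^4k)$.

Use the same $R$, dithers, $N$, $U$ and $Q$ for all instances. Given these, $S$ and $Q(Ux)$ are functions of $x$. Let $P$ and $P'$ be the orthogonal projections on $L^2(\mathcal D)$ given by conditioning on the first of these functions and on both, respectively. Revealing unused randomness changes no conditional expectation. Hence $\E\|(P'-P)\phi^{(i)}\|_{L^2(\mathcal D)}^2\le\delta$, where $\E$ is over the shared randomness. We have
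\[
P'^{\otimes m}-P^{\otimes m}=\sum_{i=1}^mP^{\otimes(i-1)}\otimes(P'-P)\otimes P'^{\otimes(m-i)} .
\]
The summands have orthogonal ranges, because $P(P'-P)=0$. The $i$-th summand maps $\phi$ to a vector of norm at most $\|(P'-P)\phi^{(i)}\|_{L^2(\mathcal D)}$. So adding the $m$ codes to the $m$ statistics changes the vector of posterior probabilities of $Y$ by at most $m\delta$ in mean square.

For both kinds of loss, the least conditional risk is a $1$-Lipschitz function of this vector in the Euclidean norm. Thus $L^*$ of the statistics exceeds $L^*$ of the statistics and codes together by at most $\sqrt{m\delta}$. We conclude as in \eqref{eq:gap}.
\end{IEEEproof}

\section{Application to Mahalanobis distances}
We illustrate the theory by solving the compression problem for an individual Mahalanobis metric. Let $M\in\mathbb R^{d\times d}$ be nonzero, and let $A=M^\top M$ have eigenvalues $a_1\ge a_2\ge\cdots$, continued by zeros. Define
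\[
\mathcal E_b(M):=\inf_{Q,f}\ \sup_{x,x'\in\Sph}\big\|f(U,Q,Q(Ux),Q(Ux'))-\|Mx-Mx'\|^2\big\|_2 ,
\]
where the infimum is over all $b$-bit encoders and all estimators. Let
\[
\Gamma_b:=\frac{a_1}{\sqrt b}+\frac1b\Big(\sum_{j\le b^2}a_j^2\Big)^{1/2}.
\]

\begin{theorem}[Optimal accuracy for each metric]\label{th:mahalanobis}
If $d\ge2\rank M+Cb$, then $\Gamma_b/C\le\mathcal E_b(M)\le C\,\Gamma_b$. The upper bound is attained by the signs of $b$ Gaussian projections.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} For $b=1$, output $0$. Otherwise let $Q(z)=\sign(Rz)$ with $b$ rows. The rows $g_i$ of $RU$ are i.i.d.\ Gaussian and known to the estimator. The vectors
\[
\sqrt{\pi/2}\,\big(\sign\ip{g_i}x-\sign\ip{g_i}{x'}\big)g_i
\]
have mean $\Delta:=x-x'$ and covariance at most $2\pi I_d$. Averaging two disjoint groups of $\lfloor b/2\rfloor$ of them gives independent unbiased estimates $\Delta_1,\Delta_2$, with covariance at most $(C/b)I_d$. Let $A'$ be the truncation of $A$ to its top $b^2$ eigenvalues. Following \cite{gosset2019}, output $\Delta_1^\top A'\Delta_2$. Its variance is at most $C(a_1^2/b+\|A'\|_F^2/b^2)$, and its bias is at most $4a_{b^2+1}\le4\|A'\|_F/b$.

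\emph{Lower bound.} Let $k$ be a large enough constant multiple of $b$ that the additive term in Theorem \ref{th:metric}, for $m=1$, is at most $1/8$. Since $\Gamma_k\ge(b/k)\Gamma_b$, it suffices to show $\mathcal E_b(M)\ge\Gamma_k/C$.

Let $n=\rank M$, and let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $A$, in the order of the eigenvalues. Let $y$ be a fair bit, and set
\[
x=(u+\xi)/\sqrt2,\qquad x'=e_{2n+1}.
\]
Here $u$ is a unit vector in the span of $e_1,\dots,e_{2n+1}$ whose law depends on $y$. The vector $\xi$ is independent, and uniform on the unit sphere of the other $d'=d-2n-1$ coordinates. Then $\|Mx-Mx'\|^2=u^\top Au/2$, and the code of $x'$ is a function of $(U,Q)$.

We use two published facts. First, for $k\le d'-4$, the law of $k$ coordinates of $\sqrt{d'}\,\xi$ is within total variation $2(k+3)/(d'-k-3)$ of $\mathcal N(0,I_k)$ \cite{diaconis1987}. Second, a $k\times d'$ standard Gaussian matrix has least singular value at least $\sqrt{d'}-\sqrt k-s$, with probability at least $1-e^{-s^2/2}$ \cite{davidson2001}. By hypothesis $d'/k$ is a large constant or more. So, up to total variation $1/100$, the vector $R\xi$ given $R$ is Gaussian with covariance at least $I_k/4$. Up to this error, $(R,Rx)$ can be simulated from
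\[
O:=(R,\ Ru+g/2),\qquad g\sim\mathcal N(0,I_k).
\]

Suppose that the laws of $O$ for $y=0$ and $y=1$ are within total variation $1/10$. Then every test based on $(R,Rx)$ errs with probability at least $0.44$. By Theorem \ref{th:metric}, every test based on a $b$-bit code errs with probability at least $1/4$. Suppose also that $u^\top Au$ is determined by $y$, and that its two values differ by $D$. Thresholding an estimator at the midpoint gives a test, so $\mathcal E_b(M)\ge D/8$. We give one construction for each term of $\Gamma_k$, using a small absolute constant $c_0$.

For the first term, let $u=\cos\vartheta_y\,e_1+\sin\vartheta_y\,e_{2n+1}$, where $\vartheta_y=\pi/4+(-1)^yc_0/\sqrt k$. The relative entropy between the two laws of $O$ is at most $8c_0^2$, so Pinsker's inequality applies. Here $D=a_1\sin(2c_0/\sqrt k)$.

For the second term, let $H:=(\sum_{j\le k^2}a_j^2)^{1/2}$ and $\gamma_j:=c_0a_j/(kH)$ for $j\le\min\{n,k^2\}$. Then $\gamma:=\sum_j\gamma_j\le c_0$ and $\sum_j\gamma_j^2=c_0^2/k^2$. With independent uniform signs $\varepsilon_j$, put
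\[
u=\sqrt{1-\gamma}\,e_{2n+1}+u_\varepsilon,\qquad u_\varepsilon:=\sum_j\varepsilon_j\sqrt{\gamma_j}\,e_{j+yn}.
\]
Now $D=c_0H/k$. Subtract the known vector $\sqrt{1-\gamma}\,Re_{2n+1}$ from the observation. We compare the result with a reference law, under which it is $\mathcal N(0,(\gamma+\frac14)I_k)$ and independent of $R$. Fix $y$. By Mehler's formula, the one-row likelihood ratios of two sign patterns $\varepsilon,\varepsilon'$ have inner product $\sum_{l\ge0}s^l=(1-s)^{-1}$, where $s=\ip{u_\varepsilon}{u_{\varepsilon'}}/(\gamma+\frac14)$ and $|s|\le4c_0\le\frac12$. So the $\chi^2$-divergence from the reference law is
\[
\E_{\varepsilon,\varepsilon'}(1-s)^{-k}-1\le\E e^{2k|s|}-1 .
\]
The variable $ks$ is a Rademacher sum of variance at most $16c_0^2$. The right side therefore tends to $0$ with $c_0$, uniformly in all other parameters. For small $c_0$, both laws of $O$ are within total variation $1/20$ of the same reference law, as required.
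\end{IEEEproof}

For example, let $M$ be an orthogonal projection of rank $n$. In sufficiently high dimension, a small error $\epsilon$ then costs $\Theta(\epsilon^{-2}+\sqrt n/\epsilon)$ bits per instance. More generally, the second term of $\Gamma_b$ is a truncated form of $\|M^\top M\|_F/b$. Verma and Branson \cite{verma2015} bounded the number of training pairs in terms of $\|M^\top M\|_F^2$. Theorem \ref{th:mahalanobis} shows that the length of an optimal code is governed by its square root.

\begin{remark}
The linear relation between $k$ and $b$ in Theorem \ref{th:metric} cannot be improved. In the first construction above, $k$ exact projections leave a classification error of at least $0.44$. By the upper bound for $A=e_1e_1^\top$, an encoder with $Ck$ bits attains error at most $1/4$.
\end{remark}

\section{Conclusions and Future Work}
On every distribution and every bounded prediction task, $O(b)$ Gaussian projections retain as much predictive information as any oblivious $b$-bit code, up to any fixed additive error. The same holds for the pair and triplet losses of metric learning. The trade-off between size and accuracy of RP is thus, up to constant factors at fixed accuracy, a limit on oblivious compression in general. We used this to find that limit for each Mahalanobis metric.

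Several questions remain. Our constant is very large, and we have not tried to optimise it or to decide whether the decay $b/k$ is the best possible. The theorems compare optimal predictors. They do not bound the sample size or the time needed to learn the predictor on the projections, and that predictor need not be a Mahalanobis distance. A comparison at equal sample sizes is the natural next step. It would also be useful to treat dependent pairs, such as a query and its nearest neighbour, and fast or sparse projections.

\begin{thebibliography}{99}
\bibitem{weinberger2009} K. Q. Weinberger and L. K. Saul. Distance metric learning for large margin nearest neighbor classification. \emph{J. Mach. Learn. Res.}, 10, 2009.
\bibitem{verma2015} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In \emph{NeurIPS}, 2015.
\bibitem{gordon1988} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In \emph{Geometric Aspects of Functional Analysis}, 1988.
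\bibitem{arriaga2006} R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
\bibitem{indyk2007} P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms}, 3, 2007.
\bibitem{baraniuk2009} R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem{palias2023} E. Palias and A. Kab\'an. Compressive Mahalanobis metric learning adapts to intrinsic dimension. arXiv:2309.05751, 2023.
\bibitem{suresh2017} A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan. Distributed mean estimation with limited communication. In \emph{ICML}, 2017.
\bibitem{feng2026} Y. Feng, P. Indyk, M. Kapralov, D. Krachun, and B. Prokhorov. DASHQuant: provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.
\bibitem{leroux2024} B. Leroux and L. Rademacher. Euclidean distance compression via deep random features. arXiv:2403.01327, 2024.
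\bibitem{larsen2017} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. In \emph{FOCS}, 2017.
\bibitem{jain2026} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem{alon2017} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.
\bibitem{hadar2019} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019.
\bibitem{raz1999} R. Raz. Exponential separation of quantum and classical communication complexity. In \emph{STOC}, 1999.
\bibitem{gosset2019} D. Gosset and J. Smolin. A compressed classical description of quantum states. arXiv:1801.05721, 2018.
\bibitem{gavinsky2007} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{STOC}, 2007.
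\bibitem{li2014} Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 2014.
\bibitem{hosseini2019} K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In \emph{CCC}, 2019.
\bibitem{kannan2018} S. Kannan, E. Mossel, S. Sanyal, and G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. In \emph{CCC}, 2018.
\bibitem{andoni2015} A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In \emph{STOC}, 2015.
\bibitem{montanari2008} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.
\bibitem{eldan2020} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
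\bibitem{ahlswede1976} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 4, 1976.
\bibitem{anantharam2013} V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
\bibitem{casten1978} R. G. Casten and C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. \emph{J. Differential Equations}, 27, 1978.
\bibitem{mattila1995} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{diaconis1987} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23, 1987.
\bibitem{davidson2001} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
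\end{thebibliography}

\end{document}
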